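# Attaining the optimal sample size in multi-view association testing via devariation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Tests of association between two high-dimensional views lose power when the features within a view are dependent. Devariation, which caps the singular values of each view, was recently shown to restore power when this dependence has fixed rank. We determine, up to constant factors, how much of the loss any test can recover without a rank assumption. Consider Gaussian views of dimensions $p$ and $q$ whose covariance eigenvalues lie between a unit noise floor and an arbitrary envelope. The sample size needed to detect a sum of squared canonical correlations $\delta\le\min(p,q)/4$ is, up to constants, the least $n$ with $n\delta\ge\sqrt{V_X(n)V_Y(n)}$. Here $V_X(n)$ is $p$ plus the sum of the squared envelope values beyond rank $n$, and $V_Y(n)$ is defined likewise. A cross-fitted form of devariation attains this for all envelopes at once, with exact level and no tuning. For a scalar second view, and a first view restricted only by its average variance and noise floor, unknown within-view dependence raises the required sample size from order $p^{1/2}$ to order $p^{2/3}$. We also treat arbitrary distributions and bounded kernels, with association measured by regularized canonical correlations. Out-of-sample devariation attains the optimal worst-case rate in that setting.

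## 1 Introduction

The number of subjects needed to detect an association between two data views is a basic design question in neuroimaging and genomics. The answer is known for Gaussian views with known covariance matrices. After whitening, a sum of squared canonical correlations $\delta$ can be detected with order $\sqrt{pq}/\delta$ subjects, and no fewer suffice (Ramdas et al., 2016). In practice the covariances are unknown, far from the identity, and often too large to estimate.

Pan, He and Park (2026) proposed *devariation* for this situation. It caps the singular values of each data matrix before the RV test of Robert and Escoufier (1976) is applied. They derived its asymptotic power for a fixed number of latent factors, with $p$ and $q$ proportional to $n$. In their simulations it fell well short of the known-covariance "gold standard" under full-rank dependence. They also reported gains for distance correlation (dCor; Székely et al., 2007) and the Hilbert–Schmidt independence criterion (HSIC; Gretton et al., 2005), and left the explanation open.

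Several lines of work bear on these questions. Sharp thresholds are available for low-rank dependence in proportional dimensions (Bao et al., 2019; Du et al., 2026). Regularized canonical correlation tests allow more features than subjects (Yang and Pan, 2015; Li, 2026). With a scalar response, an unknown covariance makes the explained variance harder to estimate (Verzelen and Gassiat, 2018; Kong and Valiant, 2018).

Kernel statistics, which can miss nonlinear dependence in high dimensions (Zhu et al., 2020), have long been normalized by regularized covariance operators (Bach and Jordan, 2002; Fukumizu et al., 2008; see also arXiv:2612.18569). Minimax results for such tests use source and spectral conditions (Hagrass et al., 2024; arXiv:2612.49954). For contingency tables, Diakonikolas and Kane (2016) found the optimal sample size under arbitrary marginals, using a held-out sample to "flatten" frequent categories. Their work is the closest precedent for our kernel result.

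This paper proves three results.

1. *Every spectral envelope.* For Gaussian views with a noise floor, we find the optimal sample size under every upper envelope on the eigenvalues. The $n/100$ strongest factors in a view cost only a constant, however strong they are. Variation beyond rank $128n$ acts as noise that no test can remove. The lower bound holds for each joint rank from one to $\min(p,q)/2$.
2. *A polynomial gap to the gold standard.* Suppose only the average variance and the noise floor are restricted, and $p\ge q$. A single canonical correlation $\rho\le1/2$ then requires order $\sqrt{pq}/\rho^2+p^{2/3}q^{1/3}/\rho^{4/3}$ subjects.
3. *Arbitrary distributions.* An upper bound of the same form holds for all bounded kernels and all distributions, and it is optimal in the worst case. It contains the two-way upper bound of Diakonikolas and Kane. For dCor and HSIC on spheres, we give examples where devariation reduces the required sample size to at most the order of its square root.

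Section 2 describes the tests and Section 3 states the results. Section 4 discusses their limits. All proofs are in the Supplementary Material.

We write $\|\cdot\|_F$ for the Frobenius or Hilbert–Schmidt norm, $A^+$ for the pseudo-inverse, and $\lambda_i(A)$ for the $i$th largest eigenvalue. The symbols $c,C,\lesssim,\asymp$ involve absolute constants unless stated otherwise. A tilde marks the second view's counterpart of a quantity defined for the first.

## 2 Method

### 2.1 Setup

We observe $n$ independent copies $(X_i,Y_i)$ of $(X,Y)$ and test whether $X$ and $Y$ are independent. Let $\phi,\psi$ be feature maps into separable Hilbert spaces. For Gaussian views they are the identity maps. Let $\Sigma_X,\Sigma_Y,\Sigma_{XY}$ be the covariance and cross-covariance operators of $\phi(X)$ and $\psi(Y)$. Association is measured by
$$
\Delta=\|\Sigma_X^{-1/2}\Sigma_{XY}\Sigma_Y^{-1/2}\|_F^2,\qquad
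\Delta_{a,b}=\|(\Sigma_X+I/a)^{-1/2}\Sigma_{XY}(\Sigma_Y+I/b)^{-1/2}\|_F^2 .
$$
The first is the sum of squared canonical correlations. The second is its regularized version (Fukumizu et al., 2008).

To remove the means, form the differences
$$
x_i=\{\phi(X_{2i-1})-\phi(X_{2i})\}/2,\qquad y_i=\{\psi(Y_{2i-1})-\psi(Y_{2i})\}/2 .
$$
Take three disjoint groups of $m=\lfloor n/6\rfloor$ differences: a testing group, indexed by $1,\dots,m$, and one training group for each view.

### 2.2 RV statistic and its calibration

Let $\kappa,\tilde\kappa$ be symmetric bilinear forms computed from the training groups. Put $\kappa_{ij}=\kappa(x_i,x_j)$, $\tilde\kappa_{ij}=\tilde\kappa(y_i,y_j)$ and
$$
T=\sum_{i\ne j\le m}\kappa_{ij}\tilde\kappa_{ij}.
$$
With plain inner products, $T$ is an unbiased RV or HSIC statistic up to scale.

The $p$-value $\hat p$ is the proportion of signed permutations $y_i\mapsto\varepsilon_iy_{\pi(i)}$ for which the statistic has absolute value at least $|T|$. Under independence the $y_i$ are i.i.d., symmetric and independent of the $x_i$. Hence $\hat p$ is valid for every $n$ and every pair of marginals.

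The squared statistic has average $2\sum_{i\ne j}\kappa_{ij}^2\tilde\kappa_{\pi(i)\pi(j)}^2$ over the signs. Averaging over $\pi$ and applying Markov's inequality gives
$$
\hat p\le\frac{2\,\big(\sum_{i\ne j}\kappa_{ij}^2\big)\big(\sum_{i\ne j}\tilde\kappa_{ij}^2\big)}{m(m-1)\,T^2}.\tag{1}
$$
Our power guarantees also hold if the right side of (1) is used as a conservative $p$-value, so no enumeration is needed.

### 2.3 Proposed method

#### 2.3.1 Out-of-sample devariation

Suppose $\|\phi\|,\|\psi\|\le1$ and $n\ge12$, and fix $a,b\ge1$. Let $S_X=\sum x_i\otimes x_i$, summed over the training group for $X$. Choose $\lambda_X^2\in[1+m/a,\,2+2m/a]$ and define
$$
D_X=\{\max(1,S_X/\lambda_X^2)\}^{-1/2},\qquad\kappa(x,x')=\langle D_Xx,D_Xx'\rangle ,
$$
where the maximum acts on eigenvalues. Define $D_Y$ and $\tilde\kappa$ likewise with $b$, and reject if $\hat p\le\alpha$.

Applied to the training matrix, $D_X$ caps its singular values at $\lambda_X$. This is the devariation of Pan et al., and also the trim transform of Ćevid et al. (2020). Here the operator is applied to new subjects.

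#### 2.3.2 Cross-fitted devariation

For Gaussian views a more refined construction is possible. Let $n\ge200$ and $j=\lfloor n/100\rfloor$. From the training group for $X$, take disjoint data matrices $A$, $\mathbf X_1$ and $\mathbf X_2$ with $k=\min(2j,p)$, $6j$ and $6j$ rows.

The vector $Ax$ contains $k$ scores for the leading variation in $x$. Put $S_\ell=\mathbf X_\ell A^\top$ for $\ell=1,2$. Regressing the features on the scores in sample $\ell$ gives the residual map $L_\ell x=x-\mathbf X_\ell^\top(S_\ell^+)^\top Ax$. Define
$$
\kappa^{\rm lead}(x,x')=6j\,(Ax)^\top(S_1^\top S_1)^+Ax',\qquad
\kappa^{\rm res}(x,x')=\tfrac12\{\langle L_1x,L_2x'\rangle+\langle L_2x,L_1x'\rangle\}.
$$
Do the same for $Y$. Reject if one of the four pairs of forms gives $\hat p\le\alpha/4$.

**Methodological novelty.** As in devariation, the leading variation is brought to a common scale and the residual is kept. The new step is to pair residuals from two independent regressions, so that an estimation error is never multiplied by itself. The construction borrows from randomized low-rank approximation (Clarkson and Woodruff, 2009; Halko et al., 2011), with the subjects serving as the random sketch. It needs no estimate of a rank or a noise level.

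## 3 Theory

We consider three scenarios: Gaussian views with a given spectral envelope, Gaussian views with a given average variance, and arbitrary distributions.

**Technical set-up.** Fix $\alpha,\beta>0$ with $\alpha+\beta<1$. For a class of distributions, $n^*(\delta)$ is the least $n$ at which some test has level $\alpha$ at every independent member and power at least $1-\beta$ at every member with $\Delta\ge\delta$.

### 3.1 Scenario 1: Gaussian views with arbitrary spectra

**Assumption 1.** Sequences $\mu_1\ge\dots\ge\mu_p\ge1$ and $\nu_1\ge\dots\ge\nu_q\ge1$ are given. The vector $(X,Y)\in\mathbb R^{p+q}$ is Gaussian, with $1\le\lambda_i(\Sigma_X)\le\mu_i$ and $1\le\lambda_i(\Sigma_Y)\le\nu_i$ for all $i$.

The lower bound of one fixes the units. Every Gaussian pair with nonsingular marginals satisfies the assumption for some $\mu,\nu$ after rescaling each view. Define
$$
V_X(s)=p+\sum_{i>s}\mu_i^2,\qquad V_Y(s)=q+\sum_{i>s}\nu_i^2 .
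$$

**Theorem 1.** There is a constant $C_\beta$ such that, under Assumption 1, cross-fitted devariation has power at least $1-\beta$ whenever
$$
\Delta\ge\frac{C_\beta}{\sqrt\alpha}\,\frac{\sqrt{V_X(n/100)\,V_Y(n/100)}}{n}.
$$

The test does not use $\mu$ or $\nu$. The next result applies even to tests that do.

**Theorem 2.** Let $1\le r\le\lceil\min(p,q)/2\rceil$ and $0<\rho^2\le1/2$. Take any test with level $\alpha$ over the independent distributions satisfying Assumption 1. Some distribution satisfying Assumption 1 has exactly $r$ nonzero canonical correlations, all equal to $\rho$, and gives the test power at most
$$
\alpha+\frac{C\,n\,r\rho^2}{\sqrt{V_X(128n)\,V_Y(128n)}} .
$$

**Corollary 1.** Over the class in Assumption 1, for $0<\delta\le\min(p,q)/4$,
$$
n^*(\delta)\asymp N(\delta):=\inf\Big\{s>0:\ s\delta\ge\sqrt{V_X(s)V_Y(s)}\Big\},
$$
with constants depending only on $\alpha$ and $\beta$.

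Suppose each view is white noise plus at most $n/100$ factors of any strength. Theorem 1 then gives the gold-standard rate $\sqrt{pq}/n$ for all $p$ and $q$.

Slowly decaying spectra behave differently. Take $q=1$, fixed $\delta\le1/4$, and $\mu_i=(p/i)^\vartheta$ with $\vartheta>0$ fixed. As $p\to\infty$, Corollary 1 gives
$$
n^*\asymp p^{1/2}\ \ (\vartheta<\tfrac12),\qquad
n^*\asymp(p\log p)^{1/2}\ \ (\vartheta=\tfrac12),\qquad
n^*\asymp p^{2\vartheta/(2\vartheta+1)}\ \ (\vartheta>\tfrac12).
$$
In this family the gold-standard rate is attainable exactly when $\vartheta<1/2$.

### 3.2 Scenario 2: Gaussian views with a given average variance

Write
$$
N_0(a,b,\delta)=\frac{\sqrt{ab}}{\delta}+\frac{\{ab\max(a,b)\}^{1/3}}{\delta^{2/3}}+\sqrt{\frac{ab}{\delta}} .
$$
Expanding the product shows that, up to constants, this is the solution $n$ of $n^2\delta^2=(a+a^2/n)(b+b^2/n)$.

**Corollary 2.** Fix $\tau\in(0,1)$. Consider all Gaussian distributions with $\Sigma_X\succeq\tau^2I$, $\Sigma_Y\succeq\tau^2I$, $\operatorname{tr}\Sigma_X\le p$ and $\operatorname{tr}\Sigma_Y\le q$. For $0<\delta\le\min(p,q)/4$,
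$$
n^*(\delta)\asymp N_0(p,q,\delta),
$$
with constants depending only on $\alpha,\beta,\tau$. If also $\delta\le1/2$, the same holds when the alternatives are restricted to a single nonzero canonical correlation.

The first term of $N_0$ is the gold standard. The other two are the price of unknown within-view dependence. For example, when $p=q$ and $1\le\delta\le p/4$, the sample size rises from order $p/\delta$ to order $p/\sqrt\delta$.

### 3.3 Scenario 3: arbitrary distributions and bounded kernels

**Assumption 2.** The feature maps satisfy $\|\phi\|,\|\psi\|\le1$, and $a,b\ge1$.

Nothing is assumed about the distribution of $(X,Y)$. Since $\operatorname{tr}\Sigma_X,\operatorname{tr}\Sigma_Y\le1$, we have $\Delta_{a,b}\le\min(a,b)$ and
$$
W_X:=\sum_i\min\{a\lambda_i(\Sigma_X),\,1+a/n\}^2\le a+a^2/n .
$$
Define $W_Y$ likewise with $b$.

**Theorem 3.** There is a constant $C_\beta$ such that, under Assumption 2, out-of-sample devariation has power at least $1-\beta$ whenever
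$$
\Delta_{a,b}\ge C_\beta\left\{\frac{\sqrt{W_XW_Y}}{n\sqrt\alpha}+\frac{ab}{n^2}\right\}.\tag{2}
$$
In particular, $n\ge C_{\alpha,\beta}N_0(a,b,\delta)$ suffices whenever $\Delta_{a,b}\ge\delta$.

**Theorem 4.** Let $a,b\ge1$ and $0<\delta\le c\min(a,b)$. Let $\phi,\psi$ be the identity maps on the unit spheres of $\mathbb R^{\lceil a\rceil}$ and $\mathbb R^{\lceil b\rceil}$. For every level-$\alpha$ test of independence, some distribution with $\Delta_{a,b}\ge\delta$ gives power at most
$$
\alpha+\frac{Cn\delta}{\sqrt{(a+a^2/n)(b+b^2/n)}} .
$$
Hence, for such $\delta$, the order $N_0(a,b,\delta)$ cannot be improved uniformly over kernels and distributions.

**Remark 1.** For an $a\times b$ table with indicator features, Cauchy–Schwarz gives $\Delta_{a,b}\ge\|P_{XY}-P_XP_Y\|_1^2/4$. Theorem 3 thus recovers the upper bound of Diakonikolas and Kane (2016) for two-way tables.

**Remark 2.** One need not choose $a$ and $b$. Let $\lambda_X^2,\lambda_Y^2$ range over the powers of two up to $2+2m$, and apply a Bonferroni correction. Theorem 3 then holds for all $a,b\ge1$, with the first term of (2) multiplied by $C\log n$.

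We now turn to dCor and HSIC. Let $X$ and $Y$ lie on the spheres of radii $\sqrt p$ and $\sqrt q$. Use the kernels $K(x^\top x'/p)$ and $K(y^\top y'/q)$, where $K(t)=1-\sqrt{1-t}$ or $K(t)=e^{t-1}$. These give distance covariance and Gaussian HSIC. Call $f(x)=\sum_{i=1}^j\langle F_i,x^{\otimes i}\rangle$ a *normalized polynomial of degree $j$* if $\sum_i\|F_i\|_F^2\le1$ and $\operatorname{Var}f(X)\le1$.

**Corollary 3.** Fix integers $j,k\ge1$.

(i) Suppose $\operatorname{Cov}\{f(X),g(Y)\}\ge\rho>0$ for normalized polynomials of degrees $j$ and $k$. Out-of-sample devariation with $a=p^j$ and $b=q^k$ has power at least $1-\beta$ once $n\ge C_{\alpha,\beta,j,k}N_0(p^j,q^k,\rho^2)$.

(ii) For even $p,q$ there are such distributions, with $\rho=1$, for which the test without devariation ($D_X=I$, $D_Y=I$) has power tending to $\alpha$ whenever $p,q,n\to\infty$ and $n=o(p^jq^k)$.

With $p=q$ and $j=k$, these examples require order $p^{2j}$ subjects without devariation, while order $p^j$ suffice with it.

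**Theoretical novelty.** The upper bounds do not require a consistent covariance estimate. Theorem 3 rests on Lemma 2 below, which shows that empirical clipping controls the variance as well as population clipping, up to a constant, at every level down to $1/n$. The lower bound hides a low-variance canonical direction inside blocks of high within-view variance. Its total variation bound is linear in $\rho^2$, so it can be summed over joint factors without loss.

## 4 Discussion

For Gaussian views, the cost of unknown within-view dependence is set by the sum of squared eigenvalues beyond a rank of order $n$. Cross-fitted devariation matches the gold standard up to a constant whenever any test can do so over the envelope. For bounded kernels, devariation is an operator analogue of flattening a contingency table, which explains its benefit for dCor and HSIC.

The results have four limits:

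- They give rates, and the constants have not been optimized.
- They concern sample-split, two-sided tests. We do not prove that the original in-sample statistic is optimal.
- The power guarantee in Theorem 1 uses Gaussianity, although the level of the test does not.
- Theorem 4 is a worst-case statement. It does not give optimality for each kernel, or for the polynomial classes in Corollary 3.

## Supplementary material

We use three published facts.

**(F1)** (Carbery and Wright, 2001.) If $F\not\equiv0$ is a polynomial of degree at most $d$ in independent standard Gaussians, then $\mathbb P\{|F|\le\epsilon(\mathbb EF^2)^{1/2}\}\le Cd\,\epsilon^{1/d}$.

**(F2)** (Halko et al., 2011, Theorem 10.5.) Let $\Sigma\succeq0$ be $p\times p$, and let $Z$ be a $2j\times p$ standard Gaussian matrix with $2\le j\le p/2$. If $P$ projects onto the range of $\Sigma Z^\top$, then $\mathbb E\|(I-P)\Sigma\|_F\le\{3\sum_{i>j}\lambda_i(\Sigma)^2\}^{1/2}$.

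**(F3)** (Davidson and Szarek, 2001.) For $N\ge k$, all singular values of an $N\times k$ standard Gaussian matrix are within $\sqrt k+t$ of $\sqrt N$ with probability at least $1-2e^{-t^2/2}$.

### A.1 Proof of Theorem 1

Constants here may depend on $\beta$. Since $\Delta\le\sqrt{pq}$, the hypothesis forces $n\ge200$ when $C_\beta$ is large. Rescaling does not change the test, so we may write the differences as $x=\Sigma_X^{1/2}z$ and $y=\Sigma_Y^{1/2}\tilde z$ with $z,\tilde z$ standard Gaussian. Then $\Omega=\mathbb Ez\tilde z^\top$ satisfies $\|\Omega\|_F^2=\Delta$.

*Step 1: the forms in whitened coordinates.* Write $A=Z_0\Sigma_X^{1/2}$ and $\mathbf X_\ell=Z_\ell\Sigma_X^{1/2}$. Factor $\Sigma_XZ_0^\top=UR$, where $U$ has $k$ orthonormal columns and $R$ is invertible. Put
$$
P=UU^\top,\qquad P^\perp=I-P,\qquad G_\ell=Z_\ell U,\qquad E=P^\perp\Sigma_XP^\perp .
$$
Then $S_\ell=G_\ell R$ and $Ax=R^\top U^\top z$. Using $G_\ell^+Z_\ell U=I$, we get
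$$
L_\ell x=\Sigma_X^{1/2}P^\perp(I-UG_\ell^+Z_\ell)^\top z .
$$
Each form therefore equals $z^\top Qz'$, where $Q^{\rm lead}=6j\,U(G_1^\top G_1)^{-1}U^\top$ and $Q^{\rm res}$ is the symmetric part of
$$
(I-UG_1^+Z_1)\,E\,(I-UG_2^+Z_2)^\top .
$$

*Step 2: conditional moments.* Let $\mathcal F$ be generated by $Z_0,G_1,G_2$ and their counterparts for $Y$. Given $\mathcal F$, the matrices $Z_1P^\perp$ and $Z_2P^\perp$ are independent centered Gaussians. Hence
$$
\mathbb E(Q^{\rm res}\mid\mathcal F)=E\succeq P^\perp .
$$
For fixed $B=P^\perp B$, the conditional mean of $\|(I-UG_\ell^+Z_\ell)B\|_F^2$ is $(1+\|G_\ell^+\|_F^2)\|B\|_F^2$. Applying this twice,
$$
\mathbb E(\|Q^{\rm res}\|_F^2\mid\mathcal F)\le(1+\|G_1^+\|_F^2)(1+\|G_2^+\|_F^2)\|E\|_F^2 .
$$

There is an $\mathcal F$-event of probability at least $1-\beta/2$ on which the following hold, together with their counterparts for $Y$.

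- The singular values of $G_\ell/\sqrt{6j}$ lie in $[c,C]$. This follows from (F3) for large $j$, and from almost sure full rank for the finitely many remaining pairs $(j,k)$.
- $\|E\|_F^2\le C\sum_{i>j}\mu_i^2$. This follows from (F2) if $2j\le p$, and otherwise $E=0$.

Set $\Pi^{\rm lead}=P$ and $\Pi^{\rm res}=P^\perp$. On this event both forms satisfy
$$
\mathbb E(Q\mid\mathcal F)\succeq c\,\Pi,\qquad\mathbb E(\|Q\|_F^2\mid\mathcal F)\le CV_X(n/100).\tag{3}
$$

*Step 3: power.* The four numbers $\|\Pi\Omega\tilde\Pi\|_F^2$ sum to $\Delta$. Given $\mathcal F$, choose a pair of forms for which this number is at least $\Delta/4$. The three groups of subjects are independent, so (3) gives
$$
\mathbb E(T\mid\mathcal F)=m(m-1)\operatorname{tr}\{\mathbb E(Q\mid\mathcal F)\,\Omega\,\mathbb E(\tilde Q\mid\mathcal F)\,\Omega^\top\}\ge cn^2\Delta .
$$
Conditionally, $T$ is a Gaussian polynomial of degree at most eight. By (F1), $|T|\ge c'n^2\Delta$ with probability at least $1-\beta/4$.

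Also $\mathbb E(\kappa_{12}^2\mid\mathcal F)=\mathbb E(\|Q\|_F^2\mid\mathcal F)$. With probability at least $1-\beta/4$, the two sums in (1) are therefore at most $Cn^2V_X(n/100)$ and $Cn^2V_Y(n/100)$. Then
$$
\hat p\le\frac{CV_X(n/100)V_Y(n/100)}{n^2\Delta^2}\le\frac\alpha4
$$
when $C_\beta$ is large. ∎

### A.2 Proof of Theorem 2

Call block sizes $R_1,\dots,R_B$ and levels $t_1,\dots,t_B\ge1$ *admissible* in either of two cases:

- (a) $B=1$ and $t_1=1$;
- (b) $R_j=2^{j+4}n$ for all $j$.

Put $V=\sum_jR_jt_j^2$ and
$$
\mathcal N=\mathcal W_{B-1}+\sum_jt_j\mathcal W_{R_j-1},
$$
where the $\mathcal W$'s are independent standard $n\times n$ Wishart matrices with the indicated degrees of freedom.

**Lemma 1.** Take admissible blocks for both views. Let $z,\tilde z\in\mathbb R^n$ consist of $n$ independent standard Gaussian pairs with correlation $\rho$, where $\rho^2\le1/2$. Let $\mathbb Q_\rho$ be the law of $(zz^\top+\mathcal N,\ \tilde z\tilde z^\top+\tilde{\mathcal N})$, with $(z,\tilde z)$, $\mathcal N$ and $\tilde{\mathcal N}$ independent. Then
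$$
\mathrm{TV}(\mathbb Q_\rho,\mathbb Q_0)\le C\eta,\qquad\eta=n\rho^2/\sqrt{V\tilde V}.
$$

The proof plants a direction of low variance in each block. Negative spikes were used as a hiding device, for another purpose, by Bandeira et al. (2020).

*Proof.* We may assume $\eta\le1/16$.

*Step 1: a Gaussian mixture.* Put $c_j=t_j\sqrt{R_j/V}$, $d_j=1-1/t_j$ and $\gamma_j=c_j/\sqrt{t_j}$. Then
$$
\sum_jc_j^2=1,\qquad\gamma_j^2=c_j^2(1-d_j),\qquad\sum_j\gamma_j^4/R_j=1/V.\tag{4}
$$
Split $\mathbb R^{R_1+\dots+R_B}$ into coordinate blocks of sizes $R_j$. Let $u_j$ be independent uniform unit vectors in these blocks, and put $u=\sum_j\gamma_ju_j$. Do the same independently for the second view, and set
$$
\Theta_\rho=\begin{pmatrix}-\sum_jd_ju_ju_j^\top&\rho\,u\tilde u^\top\\ \rho\,\tilde uu^\top&-\sum_j\tilde d_j\tilde u_j\tilde u_j^\top\end{pmatrix}.
$$
The matrix $I+\Theta_\rho$ is the covariance of a Gaussian pair $(x,y)$ with the following structure. The variables $\xi_j=\sqrt{t_j}\,u_j^\top x$ are independent standard Gaussians. The only dependence between the views is a correlation $\rho$ between $\sum c_j\xi_j$ and $\sum\tilde c_j\tilde\xi_j$. In particular $0\prec I+\Theta_\rho\prec2I$.

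Draw $n$ observations of $(x,y)$, multiply block $j$ by $\sqrt{t_j}$ (by $\sqrt{\tilde t_j}$ in the second view), and form the two $n\times n$ Gram matrices. Their law is $\mathbb Q_\rho$. Let $\Lambda_\rho$ be the density of the unscaled observations relative to the standard Gaussian law, averaged over the unit vectors. By data processing,
$$
\mathrm{TV}(\mathbb Q_\rho,\mathbb Q_0)\le\|\Lambda_\rho-\Lambda_0\|_{L^2}.
$$

*Step 2: inner products.* Let primes denote an independent copy of the unit vectors, and let $o_j=u_j^\top u_j'$. For $\rho_1,\rho_2\in\{0,\rho\}$, Gaussian integration gives
$$
\langle\Lambda_{\rho_1},\Lambda_{\rho_2}\rangle=\mathbb E\det(I-\Theta_{\rho_1}\Theta'_{\rho_2})^{-n/2}.
$$
Let $\theta_\rho$ be the matrix of $\Theta_\rho$ in the orthonormal system $(u_j,\tilde u_j)$, and let $O=\operatorname{diag}(o_j,\tilde o_j)$. The determinant equals
$$
\det\begin{pmatrix}I&\theta_{\rho_1}O\\ \theta_{\rho_2}O&I\end{pmatrix}.
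$$
Group the rows and columns by view, and put
$$
J=\begin{pmatrix}0&1\\1&0\end{pmatrix},\qquad P=\begin{pmatrix}0&\rho_1\\ \rho_2&0\end{pmatrix}.
$$
The part belonging to the first view is block diagonal with blocks $I_2-d_jo_jJ$. The two cross-view parts have $(j,l)$ blocks $\gamma_j\tilde\gamma_l\tilde o_lP$ and $\tilde\gamma_j\gamma_lo_lP$. A Schur complement and the identity $\det(I-AB)=\det(I-BA)$ now give
$$
\langle\Lambda_{\rho_1},\Lambda_{\rho_2}\rangle=\mathbb E\big[\omega\tilde\omega\det(I_2-P\tilde HPH)^{-n/2}\big],\tag{5}
$$
where
$$
\omega=\prod_j(1-d_j^2o_j^2)^{-n/2},\qquad H=\sum_j\gamma_j^2o_j(I_2-d_jo_jJ)^{-1}.
$$
Write $H=eI_2+fJ$. Under $o\mapsto-o$, the coefficient $e$ changes sign and $\omega$ is unchanged. Hence $\mathbb E\,\omega e=0$.

The eigenvalues of $H$ are $\sum_j\gamma_j^2o_j/(1\mp d_jo_j)$. Put $h=\|H\|$, $\bar o=\sum_j\gamma_j^2o_j$ and $s=\sum_jd_jo_j^2$. By (4), $h\le1$, $|\bar o|\le1$ and
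$$
h\le|\bar o|+\sum_j\frac{\gamma_j^2d_jo_j^2}{1-d_j|o_j|}\le|\bar o|+s.\tag{6}
$$

*Step 3: cancellation of the linear term.* Let $M=P\tilde HPH$ and $v=\rho^2h\tilde h\le1/2$. Then $|\operatorname{tr}M^i|\le2v^i$. Comparing power series,
$$
\Big|\det(I_2-M)^{-n/2}-1-\tfrac n2\operatorname{tr}M\Big|\le(1-v)^{-n}-1-nv\le4n^2v^2\exp(2nv).
$$
Direct calculation gives $\operatorname{tr}M=2\rho_1\rho_2e\tilde e+(\rho_1^2+\rho_2^2)f\tilde f$. Expand $\|\Lambda_\rho-\Lambda_0\|^2$ using (5). The constant terms and the $f\tilde f$ terms cancel, and the $e\tilde e$ term has mean zero. Thus
$$
\|\Lambda_\rho-\Lambda_0\|^2\le12\,\mathbb E\big[\omega\tilde\omega\,n^2v^2\exp(2nv)\big].
$$
By (6), $h\tilde h\le|\bar o\,\tilde{\bar o}|+s+\tilde s$. Hence $2nv\le\eta(V\bar o^2+\tilde V\tilde{\bar o}^{\,2})+n(s+\tilde s)$, and
$$
\|\Lambda_\rho-\Lambda_0\|^2\le12\eta^2\,\mathcal I\tilde{\mathcal I},\qquad
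\mathcal I=\mathbb E\big[Vh^2\cdot\exp(\eta V\bar o^2)\cdot\omega\exp(ns)\big].
$$

*Step 4: $\mathcal I\le C$.* Apply Hölder's inequality to the three factors, with exponents $2,4,4$. A coordinate of a uniform unit vector satisfies $\mathbb E\exp(to_j)\le\exp\{t^2/(2R_j)\}$. By (4), $\sqrt V\bar o$ is sub-Gaussian with variance proxy one. Therefore $\|\bar o\|_{L^4}\lesssim V^{-1/2}$ and $\mathbb E\exp(4\eta V\bar o^2)\le\sqrt2$. This settles case (a), where $h=|\bar o|$, $\omega=1$ and $s=0$.

In case (b), $o_j$ has density proportional to $(1-t^2)^{(R_j-3)/2}$. For integers $l<(R_j-1)/2$,
$$
\mathbb E(1-o_j^2)^{-l}=\prod_{i=1}^l\frac{R_j-2i}{R_j-1-2i}\le\exp\Big(\frac l{R_j-1-2l}\Big).
$$
Taking $l=6n$ gives
$$
\mathbb E\{\omega\exp(ns)\}^4\le\prod_j\mathbb E(1-o_j^2)^{-6n}\le\exp\Big(\sum_j12n/R_j\Big)\le C .
$$
Taking $l=8$ and using Cauchy–Schwarz gives $\|o_j^2/(1-|o_j|)\|_{L^4}\lesssim1/R_j$. By (6) and (4),
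$$
\|h\|_{L^4}\lesssim V^{-1/2}+\sum_j\gamma_j^2/R_j\le V^{-1/2}\Big\{1+\Big(\sum_jR_j^{-1}\Big)^{1/2}\Big\}\lesssim V^{-1/2}.\qquad∎
$$

*Proof of Theorem 2.* If $p<128n$, use case (a) with $R_1=\lceil p/2\rceil$. Then $V_X(128n)=p\le2V$.

Otherwise use case (b), with $B$ maximal subject to $4R_B\le p$, and with $t_j=\mu_{2R_j}$. Then $p<8R_B\le8V$. Splitting the ranks into the intervals $(2R_j,4R_j]$ and $(4R_B,p]$ gives $\sum_{i>64n}\mu_i^2\le6V$. In both cases $V_X(128n)\le14V$ and $\sum_jR_j\le\lceil p/2\rceil$.

Let $X$ have independent centered Gaussian coordinates: $R_j-1$ of variance $t_j$ for each $j$, and the rest of variance one. At least $r+B-1$ coordinates remain for the last group. The eigenvalues from block $j$ have ranks below $2R_j$, so the envelope $\mu$ is respected. Construct $Y$ likewise. Match $r$ coordinates from the last group of each view, give each matched pair correlation $\rho$, and leave everything else independent.

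Now set these $r$ correlations to zero one at a time. At each step, the two Gram matrices equal the pair in Lemma 1 plus an independent pair of matrices whose law does not change. The total variation distance between the initial and final laws of the Gram matrices is therefore at most $Cr\eta$.

Finally, rotate the features of the two views by independent Haar matrices. The conditional law of the rotated data, given the Gram matrices, is the same under both hypotheses. So the average power over rotations is at most $\alpha+Cr\eta$, and some rotation has power no larger than this. ∎

### A.3 Proofs of Corollaries 1 and 2

The functions $V_X,V_Y$ are nonincreasing, and $N=N(\delta)\ge4$. If $n\ge CN$ with $C\ge200$, then $\sqrt{V_X(n/100)V_Y(n/100)}\le2N\delta$. Theorem 1 applies once $C$ is large.

If $n\le cN$ with $c\le1/256$, then $\sqrt{V_X(128n)V_Y(128n)}\ge N\delta/2$. Apply Theorem 2 with $r=\lceil2\delta\rceil$ and $\rho^2=\delta/r$. The power is at most $\alpha+2Cc$, which is below $1-\beta$ for small $c$. This proves Corollary 1.

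For Corollary 2, rescale so that the noise floor is one and $\operatorname{tr}\Sigma_X\le Lp$, where $L=\tau^{-2}>1$. Then $\sum_{i>s}\lambda_i(\Sigma_X)^2\le L^2p^2/s$. Theorem 1, with the true spectra as envelopes, gives the upper bound.

For the lower bound, take $\mu\equiv1$ if $p<256n$. Otherwise take
$$
\mu_i=1+\frac{(L-1)p}{256n}\,\mathbf 1\{i\le256n\}.\tag{7}
$$
In both cases $\sum_i\mu_i\le Lp$ and $V_X(128n)\ge c_L(p+p^2/n)$. Choose $\nu$ likewise, and apply Theorem 2 with the same $r$ and $\rho$ as above. If $\delta\le1/2$, then $r=1$. ∎

### A.4 Proof of Theorem 3

The first lemma is an operator version of Lemma 2.6 of Diakonikolas and Kane (2016). Its exchangeability step is in the spirit of Mourtada and Rosasco (2022).

**Lemma 2.** Let $z_1,\dots,z_m$ be i.i.d. with $\|z_i\|\le1$ and $\Gamma=\mathbb Ez_1\otimes z_1$. Put $M=(I+\sum_iz_i\otimes z_i)^{-1}$. Then
$$
\mathbb E\|M^{1/2}\Gamma M^{1/2}\|_F^2\le16\sum_i\min\{\lambda_i(\Gamma),1/m\}^2 .
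$$

*Proof.* For a fixed vector $e$,
$$
\langle e,Me\rangle=\min_{t\in\mathbb R^m}\Big\{\Big\|e-\sum_it_iz_i\Big\|^2+\|t\|^2\Big\}.
$$
Choose $t_i=\langle z_i,f\rangle$ with $f=(I+m\Gamma)^{-1}e$. Then $e-\sum_it_iz_i$ has mean $f$ and total variance at most $m\langle f,\Gamma f\rangle$. Thus $\mathbb E\langle e,Me\rangle\le\|f\|^2+2m\langle f,\Gamma f\rangle$, which gives
$$
\mathbb EM\preceq2(I+m\Gamma)^{-1}.
$$

Add an independent copy $z$ to the sample, and let $M_+\preceq M$ be the resulting inverse. We have $Mz=(1+\langle z,Mz\rangle)M_+z$, and the scalar factor is at most two. By exchangeability,
$$
\mathbb E(M\Gamma M)\preceq4\,\mathbb E(M_+z\otimes M_+z)=\frac4{m+1}\mathbb E(M_+-M_+^2)\preceq\frac8m(I+m\Gamma)^{-1}.
$$
Write $\Gamma=\Gamma_1+\Gamma_2$, where $\Gamma_1$ carries the $k$ eigenvalues above $1/m$. Then
$$
\mathbb E\|M^{1/2}\Gamma_1M^{1/2}\|_F^2\le\operatorname{tr}\{\Gamma_1\mathbb E(M\Gamma M)\}\le8k/m^2 .
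$$
Also $\|M^{1/2}\Gamma_2M^{1/2}\|_F\le\|\Gamma_2\|_F$. Combining the two bounds proves the lemma. ∎

Under dependence, the variance of $T$ can far exceed its permutation variance. For a two-sided test it is enough that $T$ is unlikely to be near zero. We show this by combining Lindeberg's method with (F1), as in Mossel et al. (2010).

**Lemma 3.** Let $w_1,\dots,w_m$ be i.i.d. with $\|w_i\|\le1$. Put $T=\sum_{i\ne j}\langle w_i,w_j\rangle$ and $L=(\mathbb ET^2)^{1/2}$. If $L\ge1$, then for every $\epsilon>0$,
$$
\mathbb P(|T|\le\epsilon L)\le C(\epsilon^{1/2}+L^{-1/14}).
$$

*Proof.* Let $\bar w$ and $S$ be the mean and covariance of $w_1$. Hoeffding's decomposition gives
$$
L^2\asymp m^4\|\bar w\|^4+m^3\langle\bar w,S\bar w\rangle+m^2\|S\|_F^2.\tag{8}
$$
Replace the $w_i$, one at a time, by Gaussian vectors with the same mean and covariance. Call the final statistic $T_G$, so that $\mathbb ET_G^2=L^2$.

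At step $i$, the statistic depends on $\zeta=w_i-\bar w$ through the term $2\langle\zeta,R\rangle$, where $R$ is the sum of the other current vectors. Given $\zeta$, each centered summand of $\langle\zeta,R\rangle$ has variance $\langle\zeta,S\zeta\rangle$ and third absolute moment at most $4\langle\zeta,S\zeta\rangle$. Moreover,
$$
\langle\zeta,S\zeta\rangle\le4\|S\|_F,\qquad\mathbb E\langle\zeta,S\zeta\rangle=\|S\|_F^2,\qquad\mathbb E|\langle\zeta,\bar w\rangle|^3\le2\|\bar w\|\langle\bar w,S\bar w\rangle .
$$
Rosenthal's inequality and (8) give
$$
m\,\mathbb E|\langle\zeta,R\rangle|^3\lesssim m^4\|\bar w\|\langle\bar w,S\bar w\rangle+m^2\|S\|_F^2\{1+(m\|S\|_F)^{1/2}\}\lesssim L^{5/2}.
$$
The same bound holds for the Gaussian replacement of $\zeta$, by Jensen's inequality given $R$.

Take a smooth $F$ with $\mathbf 1_{[-1,1]}\le F\le\mathbf 1_{[-2,2]}$, and put $t=\epsilon L+L^{6/7}$. A third-order Taylor expansion of $F(\cdot/t)$ at each step gives
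$$
\mathbb P(|T|\le t)\le\mathbb P(|T_G|\le2t)+CL^{5/2}/t^3\le C(t/L)^{1/2}+CL^{-1/14}.
$$
Here (F1) applies to $T_G$ by finite-dimensional approximation. ∎

*Proof of Theorem 3.* Constants may depend on $\beta$. Since $\Delta_{a,b}\le ab$, condition (2) forces $n\ge12$ when $C_\beta$ is large. The differences satisfy $\|x_i\|\le1$, $\mathbb Ex_i\otimes x_i=\Sigma_X/2$ and $\mathbb Ex_i\otimes y_i=\Sigma_{XY}/2$. With $M=(I+S_X/\lambda_X^2)^{-1}$, we have $M\preceq D_X^2\preceq2M$.

*Noise.* Apply Lemma 2 to $z_i=x_i/\lambda_X$. Since $\lambda_X^2/m\lesssim1/a+1/n$,
$$
\mathbb E\kappa_{12}^2=\tfrac14\mathbb E\|D_X\Sigma_XD_X\|_F^2\lesssim\sum_i\min\{\lambda_i(\Sigma_X),\lambda_X^2/m\}^2\lesssim W_X/a^2.\tag{9}
$$

*Signal.* Let $A_X=\Sigma_X+I/a$, $A_Y=\Sigma_Y+I/b$ and $B=A_X^{-1}\Sigma_{XY}A_Y^{-1}$. By Cauchy–Schwarz,
$$
\Delta_{a,b}=\langle\Sigma_{XY},B\rangle\le\|D_X\Sigma_{XY}D_Y\|_F\,\|D_X^{-1}BD_Y^{-1}\|_F .
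$$
We have $\mathbb ED_X^{-2}\preceq\mathbb EM^{-1}\preceq aA_X$, and likewise $\mathbb ED_Y^{-2}\preceq bA_Y$. The training groups are independent, so
$$
\mathbb E\|D_X^{-1}BD_Y^{-1}\|_F^2\le ab\operatorname{tr}(A_XBA_YB^*)=ab\,\Delta_{a,b}.
$$
By Markov's inequality, $\|D_X\Sigma_{XY}D_Y\|_F^2\ge\beta\Delta_{a,b}/(4ab)$ with probability at least $1-\beta/4$.

*Power.* Condition on training groups in this event, and put $w_i=D_Xx_i\otimes D_Yy_i$. In Lemma 3 we then have
$$
L\ge\mathbb ET\ge cn^2\Delta_{a,b}/(ab)\ge cC_\beta .
$$
For large $C_\beta$, it follows that $|T|\ge c'n^2\Delta_{a,b}/(ab)$ with conditional probability at least $1-\beta/4$.

By (9), with unconditional probability at least $1-\beta/2$, the two sums in (1) are at most $Cn^2W_X/a^2$ and $Cn^2W_Y/b^2$. On the intersection of these events,
$$
\hat p\le\frac{CW_XW_Y}{n^2\Delta_{a,b}^2}\le\alpha .
$$
The last assertion of the theorem follows from $W_X\le a+a^2/n$ and $W_Y\le b+b^2/n$. ∎

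### A.5 Proof of Theorem 4

Use the Gaussian pair of Section A.2 with $p=\lceil a\rceil$, $q=\lceil b\rceil$, and the envelopes from the lower bound in Corollary 2 with $L=2$. Observe only $X/\|X\|$ and $Y/\|Y\|$. This preserves independence and cannot increase total variation. Rotations do not change $\Delta_{a,b}$, so we compute it before rotating.

The normalized vectors are centered, and their covariance matrices are diagonal by sign symmetry. At least $p/2$ coordinates of $X$ have variance one. After normalization these have equal variances, each at most $2/p$. The same holds for $Y$.

Let $(z,\tilde z)$ be a matched pair of coordinates. Given the absolute values of all coordinates, $z\tilde z$ has mean
$$
|z\tilde z|\tanh\{\rho|z\tilde z|/(1-\rho^2)\}\ge0 .
$$
The event $|z|,|\tilde z|\ge1$ has probability bounded below, uniformly in $\rho^2\le1/2$. Since $\mathbb E\|X\|^2\le2p$ and $\mathbb E\|Y\|^2\le2q$, this remains true after imposing $\|X\|^2\le Cp$ and $\|Y\|^2\le Cq$ with $C$ large. Hence
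$$
\mathbb E\frac{z\tilde z}{\|X\|\|Y\|}\ge\frac{c\rho}{\sqrt{pq}} .
$$
Summing over the $r$ matched pairs gives $\Delta_{a,b}\ge c_0r\rho^2$ for an absolute $c_0>0$. If $\delta\le c_0\min(a,b)/4$, take $r=\lceil2\delta/c_0\rceil$ and $\rho^2=\delta/(c_0r)$. The total variation bound of Section A.2 gives the result. ∎

### A.6 Proof of Corollary 3

(i) Both kernels have expansions $K(t)=\sum_{i\ge0}k_it^i$ with $k_0\ge0$, $k_i>0$ for $i\ge1$, and $K(1)=1$. The feature map $\phi(x)=(k_i^{1/2}p^{-i/2}x^{\otimes i})_{i\ge0}$ has norm one. It represents $f$ as $\langle F,\phi\rangle$ with $\|F\|^2\le C_jp^j$. Thus $\langle F,(\Sigma_X+I/a)F\rangle\le1+C_j$, and similarly for $g$. Cauchy–Schwarz gives $\Delta_{a,b}\ge c_{j,k}\rho^2$, and Theorem 3 applies.

(ii) Let $X=(\xi,\dots,\xi,X^\circ)$, where a uniform sign $\xi$ is repeated $p/2$ times and $X^\circ$ is uniform on $\{\pm1\}^{p/2}$. Define $Y$ likewise. Let $f$ and $g$ be the products of the first $j$ coordinates of $X^\circ$ and the first $k$ coordinates of $Y^\circ$. Give $(X^\circ,Y^\circ)$ density $1+fg$ relative to the uniform law, and let $\xi,\tilde\xi$ be independent of each other and of the rest. Then $\operatorname{Cov}(f,g)=1$ and $\Sigma_{XY}=\mathbb E(f\phi)\otimes\mathbb E(g\psi)$.

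Let $\varepsilon_0,\dots,\varepsilon_{p/2}$ be independent uniform signs, and let $t$ be the mean of the last $p/2$. Then
$$
\|\mathbb E(f\phi)\|^2=\mathbb E\big[K\{(\varepsilon_0+t)/2\}\,\varepsilon_1\cdots\varepsilon_j\big]=O(p^{-j}).
$$
To see this, note that averaging over $\varepsilon_1,\dots,\varepsilon_j$ gives a $j$th finite difference with step $2/p$. The function $K$ is bounded on $[-1,1]$ and smooth on $[-3/4,3/4]$, and $\mathbb P(|t|>1/4)$ is exponentially small. It follows that $m\|\Sigma_{XY}\|_F^2\to0$.

Put $v_i=(\xi_{2i-1}-\xi_{2i})/2$ and $c_K=\{K(1/2)-K(-1/2)\}/2>0$. Bounded convergence gives $\mathbb E(\kappa_{12}-c_Kv_1v_2)^2\to0$, and likewise for $Y$. Let
$$
T^\circ=c_K^2\sum_{i\ne l}v_i\tilde v_iv_l\tilde v_l .
$$
In the Hoeffding decomposition of $T-T^\circ$, the mean is $O(m^2\|\Sigma_{XY}\|_F^2)$. The linear part has variance $O(m^3\|\Sigma_{XY}\|_F^2)$, and the degenerate part has variance $o(m^2)$. So $T-T^\circ=o_P(m)$. Averaging over the signs gives the same conclusion after a random signed permutation.

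By the central limit theorem, $T^\circ/m$ converges in law to $c_K^2(\chi_1^2-1)/4$. Since $m^{-1}\sum_iv_i^2\tilde v_{\pi(i)}^2\to1/4$ in probability, its signed-permutation law converges in probability to the same continuous limit. Hence $\hat p$ is asymptotically uniform. ∎

## References

- Bach, F. and Jordan, M. (2002). Kernel independent component analysis. *J. Mach. Learn. Res.* 3.
- Bandeira, A., Kunisky, D. and Wein, A. (2020). Computational hardness of certifying bounds on constrained PCA problems. *ITCS*.
- Bao, Z., Hu, J., Pan, G. and Zhou, W. (2019). Canonical correlation coefficients of high-dimensional Gaussian vectors: finite rank case. *Ann. Statist.* 47.
- Carbery, A. and Wright, J. (2001). Distributional and $L^q$ norm inequalities for polynomials over convex bodies in $\mathbb R^n$. *Math. Res. Lett.* 8.
- Ćevid, D., Bühlmann, P. and Meinshausen, N. (2020). Spectral deconfounding via perturbed sparse linear models. *J. Mach. Learn. Res.* 21.
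- Clarkson, K. and Woodruff, D. (2009). Numerical linear algebra in the streaming model. *STOC*.
- Davidson, K. and Szarek, S. (2001). Local operator theory, random matrices and Banach spaces. *Handbook of the Geometry of Banach Spaces* I.
- Diakonikolas, I. and Kane, D. (2016). A new approach for testing properties of discrete distributions. *FOCS*; arXiv:1601.05557.
- Du, H., Hu, H. and Lepsveridze, S. (2026). Optimal spectral algorithms for correlated two-view models in high dimensions. arXiv:2605.19364.
- Fukumizu, K., Gretton, A., Sun, X. and Schölkopf, B. (2008). Kernel measures of conditional dependence. *NIPS* 20.
- Gretton, A., Bousquet, O., Smola, A. and Schölkopf, B. (2005). Measuring statistical dependence with Hilbert–Schmidt norms. *ALT*.
- Hagrass, O., Sriperumbudur, B. and Li, B. (2024). Spectral regularized kernel two-sample tests. *Ann. Statist.* 52.
- Halko, N., Martinsson, P.-G. and Tropp, J. (2011). Finding structure with randomness. *SIAM Rev.* 53.
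- Kong, W. and Valiant, G. (2018). Estimating learnability in the sublinear data regime. *NeurIPS*.
- Li, H. (2026). Adaptable regularized CCA tests for independence of high-dimensional random vectors. arXiv:2607.10500.
- Mossel, E., O'Donnell, R. and Oleszkiewicz, K. (2010). Noise stability of functions with low influences: invariance and optimality. *Ann. of Math.* 171.
- Mourtada, J. and Rosasco, L. (2022). An elementary analysis of ridge regression with random design. *C. R. Math.* 360.
- Pan, R., He, Y. and Park, J. Y. (2026). Boosting multi-view association testing via devariation. arXiv:2603.26981.
- Ramdas, A., Isenberg, D., Singh, A. and Wasserman, L. (2016). Minimax lower bounds for linear independence testing. arXiv:1601.06259.
- Robert, P. and Escoufier, Y. (1976). A unifying tool for linear multivariate statistical methods: the RV-coefficient. *J. R. Stat. Soc. C* 25.
- Székely, G., Rizzo, M. and Bakirov, N. (2007). Measuring and testing dependence by correlation of distances. *Ann. Statist.* 35.
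- Verzelen, N. and Gassiat, E. (2018). Adaptive estimation of high-dimensional signal-to-noise ratios. *Bernoulli* 24.
- Yang, Y. and Pan, G. (2015). Independence test for high dimensional data based on regularized canonical correlation coefficients. *Ann. Statist.* 43.
- Zhu, C., Zhang, X., Yao, S. and Shao, X. (2020). Distance-based and RKHS-based dependence metrics in high dimension. *Ann. Statist.* 48.
- *A normalised kernel test for independence.* arXiv:2612.18569.
- *Kernel score tests for independence and conditional independence via regularized Pearson divergence.* arXiv:2612.49954.
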